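# The Equation for Long-Term Response to Rank Selection under Uniform Crossover on Smooth Fitness Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mühlenbein (1997) derived response equations for the univariate marginal distribution algorithm (UMDA). He conjectured that two-parent recombination behaves in much the same way and exploits mainly the additive genetic variance. We prove this for uniform crossover on many loci, under the following assumptions. The fitness function on $n$ binary loci may have interactions of any order, but its first differences and the spectral norm of its second differences are bounded. Selection uses fixed, bounded, monotone rank weights, which includes truncation and tournament selection of any fixed strength. The population starts in linkage equilibrium, its size is infinite or at least a specified power of $n$, and there is no mutation.

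For $O(\sqrt n)$ generations, as long as the fitness variance stays of order $n$, the gene frequencies then follow the same curve as those of UMDA. The mean error per locus tends to zero. The curve depends neither on the selection scheme nor on the population size. Up to an error $o(n)$, the cumulative response obeys the breeders' equation with heritability in the narrow sense. The effective selection intensity in this equation lies between two positive constants; we do not compute its value. An example shows that the result does not extend to every two-parent crossover.

## 1 Introduction

The breeders' equation predicts the gain from selection using the additive genetic variance. Its derivation assumes linkage equilibrium, which selection destroys in the first generation. A genetic algorithm with two-parent recombination spends the rest of its run outside the conditions under which the equation was obtained.

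Mühlenbein (1997) avoided this difficulty by introducing UMDA, which restores linkage equilibrium in every generation. For two-parent recombination he obtained equations for a single generation. He conjectured that its genotype frequencies only fluctuate around the linkage equilibrium trajectory, and that the two kinds of algorithm succeed and fail on nearly the same functions. If so, crossover does not make systematic use of gene interactions.

We prove a precise form of this conjecture for uniform crossover and rank selection. It covers fitness functions with bounded first and second differences and populations of at least polynomial size. It holds for $O(\sqrt n)$ generations, while the fitness variance is of order $n$. This is the time scale on which gene frequencies change by a constant amount.

Selection is not assumed to be weak. If the best individuals have $s$ times the average number of offspring, selection can multiply the variance of a trait by $s$, whereas averaging two parents only halves it. For $s>2$ nothing obvious prevents the population from splitting into distant groups. Most of the proof consists in showing that this does not happen.

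Section 2 gives the definitions and discusses earlier work. Section 3 states the response equation. Sections 4 and 5 represent the population by weighted pedigrees and approximate their fitness values by normal variables. Section 6 computes the response due to Mendelian sampling. Section 7 shows that ancestries mix, and Section 8 uses this to bound linkage disequilibrium. Section 9 completes the proof, and Section 10 compares the two algorithms. Two technical proofs are given in the appendices.

Throughout, genes are binary, every offspring is produced by crossover, and there is no mutation.

## 2 Response to selection, smoothness and rank selection

Let $f$ be a fitness function on $\{0,1\}^n$. For $p\in[0,1]^n$, let $\pi_p$ be the product distribution with mean $p$. It is said to be in *Robbins' proportions*, or in linkage equilibrium. Let $W(p)$ and $V(p)$ be the mean and variance of $f$ under $\pi_p$. Thus $W$ is the multilinear extension of $f$. Put
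$$
B_i(p)=p_i(1-p_i)\,\partial_iW(p),\qquad V_A(p)=B(p)\cdot\nabla W(p).
$$
Here $V_A\le V$ is the additive genetic variance, and $V_A/V$ is the heritability in the narrow sense. With selection intensity $I$, the breeders' equation predicts the response
$$
R\approx I\,V_A/\sqrt V. \tag{1}
$$
The corresponding path of gene frequencies solves the gradient equation of Wright (1937),
$$
\gamma'(\theta)=B(\gamma(\theta)),\qquad \gamma(0)=p(0). \tag{2}
$$
Along this path $dW/d\theta=V_A$.

The idea that recombination keeps a population near such a path goes back to Kimura (1965). Nagylaki (1993) proved it for a fixed number of loci and weak selection. Without weak selection, even constant selection on a few haploid loci can produce cycles and chaos (Weissman, 2026).

For many loci, Griffing (1960) and Bulmer (1971) described the transient effects of selection on epistatic means and on the variance. Turelli and Barton (1994) and Neher and Shraiman (2011) developed systematic approximations. Barton, Etheridge and Véber (2017, 2023) proved normality within families, also for some forms of epistasis. Their errors grow like $n^{-1/2}$ per generation, so their results concern the period in which selection has hardly changed the gene frequencies. Courau, Lambert and Schertzer (2025) follow changing frequencies for an additive trait, in a diffusion model with strong recombination. We know of no earlier proof that (2) describes two-parent recombination under strong rank selection with general epistasis.

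We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_k$ for the $L^k$ norm, and $\mu(h)$ for the mean of $h$ under $\mu$.

**Definition:** The function $f$ is *$L$-smooth* if, for all $p$, we have $|\partial_iW(p)|\le L$ for every $i$, and $\nabla^2W(p)$ has spectral norm at most $L$.

By multilinearity it suffices to check this at the vertices, where the derivatives are first and second differences of $f$. A sum of uniformly bounded subfunctions is smooth if each involves boundedly many loci and each locus occurs in boundedly many of them. This includes NK landscapes with adjacent neighborhoods, MAX-3SAT with bounded occurrence, $\pm1$ spin glasses on graphs of bounded degree, and concatenated traps. The functions $n\varphi(\sum_i x_i/n)$ with $\varphi\in C^2$ are also smooth, and can have interactions of every order.

**Definition:** A *rank selection scheme* is a nondecreasing function $w:[0,1]\to[0,s]$ with integral 1 that is not almost everywhere constant. For a distribution $\mu$ and real $y$, let $w_\mu(y)$ be the average of $w$ over $[\mu(f<y),\mu(f\le y)]$. If the interval is a point, take the value there. The selected distribution is
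$$
\mathcal S\mu(x)=w_\mu(f(x))\,\mu(x).
$$

Tournaments of size $s$ have $w(v)=sv^{s-1}$. Truncation at $\tau$ has $w^\tau(v)=\tau^{-1}\mathbf 1\{v\ge1-\tau\}$. The selection intensity is $I=\int_0^1w(v)z(v)\,dv>0$, where $z$ is the standard normal quantile function.

After a change on a null set, every scheme is a mixture of truncations:
$$
w=\int w^\tau M(d\tau),\qquad \int\tau^{-1}M(d\tau)\le s. \tag{3}
$$
Here $M$ is a probability measure on $(0,1]$ with $M(\{1\})<1$. Let $Q$ be the quantile function of $f$ under $\mu$. The function $\tau\mapsto\int_{1-\tau}^1(Q-\mu(f))$ is concave, vanishes at 0 and 1, and has maximum $\mu(|f-\mu(f)|)/2$. It is therefore at least $\tau(1-\tau)$ times this maximum, and
$$
\operatorname{Cov}_\mu(f,w_\mu(f))\ge c_w\,\mu(|f-\mu(f)|),\qquad c_w=\tfrac12\int(1-\tau)M(d\tau)>0. \tag{4}
$$

The genetic algorithm is the following.

**GA**

- **STEP 0:** Set $t=0$ and $q_0=\pi_{p(0)}$.
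- **STEP 1:** Generate $N$ independent offspring. Each has two parents drawn independently from $q_t$, and takes each gene from one of them by a fair coin.
- **STEP 2:** Apply $\mathcal S$ to the empirical distribution of the offspring to obtain $q_{t+1}$. Increase $t$ and go to STEP 1.

Let $p(t)$ be the mean of $q_t$, and let $\bar f(t)=q_t(f)$. UMDA differs only in drawing the offspring from $\pi_{p(t)}$. We write $\mathcal Rq$ for the law of one offspring in STEP 1 with parents from $q$, and put $\mathcal G=\mathcal S\mathcal R$. For $N=\infty$ the empirical distribution is replaced by the offspring law, so the GA becomes $q_{t+1}=\mathcal Gq_t$.

We need three facts about product distributions. For multilinear $h$, $x\sim\pi_p$ and $k\ge2$, Theorem 2 of Boucheron et al. (2005) gives
$$
\|h(x)-h(p)\|_k\le4\sqrt k\,\max_{[0,1]^n}|\nabla h|. \tag{5}
$$
Next,
$$
f(x)-W(p)=(x-p)\cdot a(x,p),\qquad a(x,p)=\int_0^1\nabla W(p+\lambda(x-p))\,d\lambda. \tag{6}
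$$
The component $a_i$ does not depend on the $i$th coordinates. For $L$-smooth $f$ it is bounded by $L$, and $a$ is $L$-Lipschitz in each argument.

Finally, (6) gives $V(p)=E\sum_ip_i(1-p_i)a_i(x,p)\partial_iW(x)$. Coupling $\pi_p$ and $\pi_{p'}$ locus by locus, we obtain
$$
V(p)\le L^2n/4,\qquad |V(p)-V(p')|\le C_L\Big(n\sum_i|p_i-p_i'|\Big)^{1/2}. \tag{7}
$$

## 3 The response equation for two-parent recombination

**Theorem 1** *Fix $L,\varepsilon>0$ and a rank selection scheme $w\le s$. There are constants $0<c<C$ and, for every $H>0$, a sequence $\delta_n\to0$ with the following property.*

*Run the GA on any $L$-smooth function of $n$ loci, from any $p(0)$, with*
$$
n^{4+2\log_2s}\le N\le\infty .
$$
*Let $t^*$ be the first $t$ with $V(p(t))<\varepsilon n$ or $t\ge H\sqrt n$. With probability at least $1-\delta_n$ there are numbers $I_j\in[c,C]$ such that, for all $t\le t^*$:*

*(a) With $\theta_t=\sum_{j<t}I_j/\sqrt{V(p(j))}$,*
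$$
|p(t)-\gamma(\theta_t)|\le\delta_n\sqrt n .
$$

*(b) The cumulative response satisfies*
$$
\Big|\bar f(t)-\bar f(0)-\sum_{j<t}I_j\frac{V_A(p(j))}{\sqrt{V(p(j))}}\Big|\le\delta_n n .
$$

*(c) We have $|\bar f(t)-W(p(t))|\le C\sqrt n$, and the covariance matrix of $q_t$ has spectral norm at most $C$.*

*The same statements hold for UMDA with $I_j=I$.*

The recombination scheme, the selection scheme and the population size thus affect only the speed along $\gamma$. By (c), linkage disequilibrium contributes at most $O(\sqrt n)$ to the mean fitness, and this contribution does not accumulate. Part (b) concerns the cumulative response, and makes no claim about a single generation.

In the proof, $L,\varepsilon,w$ are fixed, and $c,C$ denote positive constants that may change from line to line. Asymptotic statements refer to arbitrary sequences of functions, distributions and vectors with $n\to\infty$. They are therefore uniform in these objects. The depth $T$ of a pedigree is fixed when $n\to\infty$, and $c,C$ never depend on it.

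## 4 Pedigrees and ancestral distributions

Put
$$
k=2+2\log_2s,\qquad k'=\frac k{k-1},\qquad \kappa=\frac12+\frac{(3s)^{1/k}}4,\qquad D=\frac2{1-\kappa}.
$$
Then $s^{1/k}<\sqrt2$ and $\frac12<\kappa<1$.

We measure the spread of a trait by the means of its large subpopulations. On a probability space, let $\mathcal D$ be the set of probability densities $Z$ with $\|Z\|_{k'}\le D$. Let $\mathcal D'$ consist of those with $\|Z\|_{k'}\le\kappa D$. Define
$$
\Phi(X)=\max_{Z\in\mathcal D}E[ZX]-EX\ge0,\qquad [X]=\Phi(X)+\Phi(-X).
$$
The maximum is a higher-moment risk measure (Krokhmal, 2007). Conditioning $Z$ on $X$ shows that $\Phi(X)$ depends only on the law of $X$. Clearly $[\,\cdot\,]$ is a seminorm.

**Lemma 1** *We have $\frac12\|X-EX\|_k\le[X]\le2D\|X\|_k$. There is a constant $C_1\ge1$ such that, if $EX=0$ and $Z\in\mathcal D'$, then*
$$
E[ZX]\le\kappa\Phi(X)+C_1E|X|. \tag{8}
$$

**Proof:** The upper bound is Hölder's inequality. For centered $X\ne0$, the density proportional to $1+(X_+/\|X_+\|_k)^{k-1}$ has norm at most 2. It shows that $\Phi(X)\ge\|X_+\|_k/2$, which gives the lower bound.

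Choose $C_1$ so that $E[Z;Z>C_1]\le\frac12$ for all $Z\in\mathcal D$. Let $Z_1$ be the density proportional to $Z\mathbf 1\{Z\le C_1\}$. Then $Z_1\le\min(2Z,2C_1)$. Hence $Z_2=(Z-(1-\kappa)Z_1)/\kappa$ belongs to $\mathcal D$. The decomposition $Z=\kappa Z_2+(1-\kappa)Z_1$ gives (8). □

Repeated recombination can be represented on a binary tree, as in Rabani, Rabinovich and Sinclair (1998). We include selection by weighting the tree.

A *pedigree of depth $T$ over $q$* has $\ell=2^T$ founders $Y=(y_1,\dots,y_\ell)$ at level 0 and a root $o$ at level $T$. Every other node, like the root, has two parents one level below. Under the neutral law $P^0$, the founders are independent with law $q$, and each remaining genotype $x_\alpha$ arises by uniform crossover. Write $|\alpha|$ for the level of $\alpha$, and put
$$
w_j=w_{\mathcal R\mathcal G^{j-1}q},\qquad \Psi=\prod_{|\alpha|\ge1}w_{|\alpha|}(f(x_\alpha))\le s^\ell,\qquad P_T=\Psi P^0 .
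$$
The law $P_{j+1}$ is obtained by crossing the roots of two independent $P_j$-pedigrees and weighting by $w_{j+1}$. By induction, $P_T$ is a probability measure under which $x_o\sim\mathcal G^Tq$. We denote expectations by $E^0$ and $E_T$.

Founders may carry labels that do not affect $\Psi$. A pedigree of depth $i+j$ over $q$ is then a pedigree of depth $j$ over $\mathcal G^iq$, whose founders are labelled by their own pedigrees.

**Lemma 2** *Let $Z\in\mathcal D$ be a density with respect to $P_T$, and let $j<T$. Under $ZP_T$, the pedigree of a uniformly chosen node of level $j$ has a density in $\mathcal D'$ with respect to $P_j$.*

**Proof:** By iteration it suffices to take $T=j+1$. Let $X\ge0$ satisfy $\|X\|_{L^k(P_j)}=1$, and let $U=(X-2)_+$. Then $P_j(U>0)\le2^{-k}$. For independent copies $U',U''$, distinguish whether one or both are positive. This gives
$$
E\Big(\frac{U'+U''}2\Big)^k\le2\cdot2^{-k}+2^{-k}.
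$$
Let $X',X''$ be the values of $X$ on the pedigrees of the two parents. Hölder's inequality and $w_T\le s$ give
$$
E_T\Big[Z\,\frac{X'+X''}2\Big]\le2+\frac{(3s)^{1/k}}2D=\kappa D .
$$
The claim follows by duality. □

By symmetry, the case $Z=1$ applies to each fixed node. If $\bar\varphi$ is the average of a function $\varphi$ over the founders, the lemma also gives
$$
[\bar\varphi]_{P_T}\le[\varphi]_q,\qquad |E_T\bar\varphi-q(\varphi)|\le[\varphi]_q . \tag{9}
$$

## 5 Normal approximation on a pedigree

Let $p$ be the mean of $q$, and let $\bar x_\alpha$ be the average genotype of the founders from which $\alpha$ descends. Under $P^0$, given $Y$, the genotype $x_\alpha$ has law $\pi_{\bar x_\alpha}$. For $|\alpha|\ge1$ put
$$
m_\alpha=W(\bar x_\alpha)/\sqrt n,\qquad F_\alpha=f(x_\alpha)/\sqrt n-m_\alpha .
$$

Let $\Gamma$ be the covariance matrix of $F$ under $P^0$ *when the founders are drawn from $\pi_p$*. It is given by Fisher's formula for the covariance of relatives. Suppose $\alpha$ equals $\beta$ or is an ancestor of $\beta$, with levels $i\le j$. At each locus, the covariances of $x_\alpha,x_\beta$ and of $\bar x_\alpha,\bar x_\beta$ are $2^{i-j}$ and $2^{-j}$ times the variance of the gene. Expanding $W$ about $p$ gives
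$$
\Gamma=\frac1n\sum_{r\ge1}V_r\,\Gamma^{(r)},\qquad \Gamma^{(r)}_{\alpha\beta}=2^{-r(j-i)}-2^{-rj}.
$$
Entries for unrelated nodes vanish. The $V_r\ge0$ are the variance components of order $r$, with sum $V(p)$.

The matrix $\Gamma^{(r)}$ is the covariance of the process $X_\beta=2^{-r}(X_{\beta'}+X_{\beta''})+e_\beta$, where $\beta',\beta''$ are the parents of $\beta$ and $X=0$ at the founders. The innovations $e_\beta$ are independent. At level $j$ they have variance
$$
1-2^{1-2r}-2^{-rj}(1-2^{1-r})\ge\tfrac12 .
$$
The map $X\mapsto e$ has norm at most 2, so $\Gamma^{(r)}\succeq\frac18\mathrm{Id}$. Consequently, if $V(p)\ge\varepsilon n/2$, then
$$
\Gamma\succeq\sigma^2\,\mathrm{Id},\qquad\sigma^2=\varepsilon/16, \tag{10}
$$
for every depth $T$. With $\tilde F\sim N(0,\Gamma)$, define
$$
\Lambda(m)=E\prod_{|\alpha|\ge1}w_{|\alpha|}\big(\sqrt n\,(m_\alpha+\tilde F_\alpha)\big).
$$
This function is smooth, positive, at most $s^\ell$, and nondecreasing in each coordinate.

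**Definition:** A sequence of distributions $q$ with means $p$ is *asymptotically in Robbins' proportions* if $q$ and $\pi_p$ can be coupled with expected Hamming distance $o(n)$.

**Theorem 2** *Let $q$ be asymptotically in Robbins' proportions, with $V(p)\ge\varepsilon n/2$. Let $|u|=1$, $|\alpha|\ge1$ and $\xi=u\cdot(x_\alpha-\bar x_\alpha)$. Then:*

*(a) $E^0\big|E^0[\Psi\mid Y]-\Lambda(m)\big|\to0$.*

*(b) $\displaystyle E_T\xi=\frac{u\cdot B(p)}{\sqrt n}\sum_\beta\Gamma^{(1)}_{\alpha\beta}\,E^0\partial_\beta\Lambda(m)+o(1)$.*

*(c) If $u\cdot B(p)=0$, then $\|\xi\|_{L^k(P_T)}\le4\sqrt k+o(1)$.*

The proof is given in Appendix 1. By (a), the measure $\tilde P=\Lambda(m)P^0$ on the founders is within $o(1)$ in total variation of their law under $P_T$.

**Lemma 3** *Under the assumptions of Theorem 2, put $h=\nabla\log\Lambda(m)$. Then for every vector $\Delta$,*
$$
\Lambda(m+\Delta)\ge\Lambda(m)\exp\big(h\cdot\Delta-|\Delta|^2/(2\sigma^2)\big). \tag{11}
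$$
*For large $n$ we have $\tilde Eh_\alpha^2\le C2^{|\alpha|}$.*

**Proof:** Shifting the Gaussian by $\Delta$ multiplies its density by $\exp(\Delta\cdot\Gamma^{-1}\tilde F-\Delta\cdot\Gamma^{-1}\Delta/2)$. Under the normalized weighted Gaussian law, $\Gamma^{-1}\tilde F$ has mean $h$. Jensen's inequality and (10) give (11).

Taking $\Delta=\sigma^2h$ gives $|h|^2\le2\sigma^{-2}\log(s^\ell/\Lambda(m))$. Since $-\Lambda\log\Lambda\le1$ and $E^0\Lambda(m)\to1$, we obtain $\tilde E|h|^2\le C\ell$. The $\ell2^{-j}$ nodes of level $j$ contribute equally to this sum. □

## 6 The response due to Mendelian sampling

Let $\mathcal W$ be the family of functions
$$
g(x)=\lambda^{-2}W(\lambda x+(1-\lambda)b),\qquad0<\lambda\le1,\quad b\in[0,1]^n .
$$
They are multilinear, their Hessians have norm at most $L$, and $W$ is one of them. Relative to the base point $p$, define
$$
g^\circ(x)=g(x)-g(p)-\nabla g(p)\cdot(x-p),\qquad A(x)=\nabla W(p)\cdot(x-p).
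$$
Thus $f=W(p)+A+W^\circ$, with additive part $A$ and epistatic part $W^\circ$. Put $\eta=c_w/(4C_1+2s)<1$. We consider four bounds on a distribution $q$ with mean $p$:

- **(R1)** $[u\cdot x]\le K_1$ for all unit vectors $u$ in some hyperplane through 0.
- **(R2)** $\|g^\circ\|_k\le K_2\sqrt n$ for all $g\in\mathcal W$.
- **(R3)** $\Phi(A)+\eta\Phi(-A)\le K_3\sqrt n$.
- **(R4)** $[u\cdot x]\le K_4$ for all unit vectors $u$.

**Definition:** A sequence $q$ is *regular* if it is asymptotically in Robbins' proportions, $V(p)\ge\varepsilon n/2$, and (R1)–(R4) hold with constants $K_i+o(1)$.

The constants will be chosen in the order $K_1,K_2,K_3,K_4$. In this section and the next, $c$ and $C$ may depend on $K_1,K_2,K_3$, but not on $K_4$. The following lemma makes this possible.

**Lemma 4** *Let $q$ be regular and $g\in\mathcal W$.*

*(a) Let $r$ be a convex combination of $p$ and a fixed number of independent samples from $q$. Then*
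$$
\|(\nabla g(r)-\nabla g(p))\cdot(x-p)\|_{L^k(q)}\le(2LK_1+\varrho(r))\sqrt n,
$$
*where the norm is taken over $x$, and $\varrho(r)$ is bounded and tends to 0 in probability.*

*(b) Let $x$ be an offspring of independent $y,z\sim q$. Both $g^\circ((y+z)/2)$ and $g^\circ(x)$ have $L^k$ norm at most*
$$
\big(K_2/2+LK_1+4\sqrt kL+o(1)\big)\sqrt n .
$$

**Proof:** (a) Let $e$ be a unit normal to the hyperplane in (R1), and put $v=\nabla g(r)-\nabla g(p)$. Then $|v|\le L\sqrt n$. By Lemma 1 the norm is at most $2K_1|v|+2K_4|e\cdot v|+o(\sqrt n)$.

The function $r\mapsto e\cdot v$ is multilinear, $L$-Lipschitz, and zero at $p$. If the samples came from $\pi_p$, it would have mean zero and, by the Efron–Stein inequality, variance at most $L^2$. Coupling the actual samples with samples from $\pi_p$ changes $r$ by $o(\sqrt n)$ in probability. Hence $e\cdot v=o(\sqrt n)$ in probability.

(b) The function $g_y(z)=4g((y+z)/2)$ belongs to $\mathcal W$. Expanding first in $z$ and then in $y$ gives
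$$
g^\circ\Big(\frac{y+z}2\Big)=\frac14g_y^\circ(z)+\frac14g_p^\circ(y)+\frac12\Big(\nabla g\Big(\frac{y+p}2\Big)-\nabla g(p)\Big)\cdot(z-p).
$$
Apply (R2) to the first two terms and (a) to the third. Given the parents, $x\sim\pi_{(y+z)/2}$. Since $|\nabla g^\circ|\le L\sqrt n$, inequality (5) completes the proof. □

The difference between an individual and the mean of its parents is its *Mendelian deviation*. The next theorem computes the mean deviation of an ancestor, with the selection on all its descendants taken into account.

**Theorem 3** *Let $q$ be regular, and let $\alpha$ be a node of level 1 in a pedigree of depth $T$. Then, in Euclidean norm,*
$$
E_T[x_\alpha-\bar x_\alpha]=\phi\,B(p)/\sqrt n+o(1)
$$
*for a scalar $\phi\in[c,C]$. The constants do not depend on $T$.*

**Proof:** Let $\alpha=\alpha_1,\dots,\alpha_T=o$ be the line of descent of $\alpha$. Theorem 2(b) gives the formula with
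$$
\phi=\sum_{j=1}^T2^{-j}\,\tilde Eh_{\alpha_j}.
$$
All terms are nonnegative, and Lemma 3 gives $\phi\le C\sum_j2^{-j/2}$. It remains to bound $\tilde Eh_\alpha$ from below.

By (10), $\tilde F$ is the sum of a centered Gaussian vector $F'$ and an independent $N(0,\sigma^2\mathrm{Id})$ vector. Let $\omega_j$ be the convolution of $w_j(\sqrt n\,\cdot)$ with the $N(0,\sigma^2)$ density, and put $z=m+F'$. Weight the joint law of $(Y,F')$ by $\prod_\beta\omega_{|\beta|}(z_\beta)\le s^\ell$. This extends $\tilde P$, and
$$
\tilde Eh_\alpha=\tilde E\big[\omega_1'(z_\alpha)/\omega_1(z_\alpha)\big].
$$

Lemmas 2 and 4(b), with (R3), give $E_T|m_\alpha-W(p)/\sqrt n|\le C$. Before weighting, the $\ell/2$ coordinates of $F'$ at level 1 are independent with variance at most $L^2/4$. Hence
$$
\tilde E\exp\Big(L^{-2}\sum_{|\beta|=1}F_\beta'^2\Big)\le(2s)^\ell .
$$
Jensen's inequality and symmetry give $\tilde EF_\alpha'^2\le C$. Therefore $|z_\alpha-W(p)/\sqrt n|\le C$ on an event of $\tilde P$-measure at least $\frac12$.

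Under $\mathcal Rq$ we have $E|f-W(p)|\le C\sqrt n$, by (R3), (5) and Lemma 4(b). Choose $v_0>0$ with $w(1-v_0)>w(v_0)$. By Markov's inequality, $w_1$ increases by at least $w(1-v_0)-w(v_0)$ over an interval $W(p)\pm C\sqrt n$. So $\omega_1'(z_\alpha)\ge c$ on the event above. Since $\omega_1\le s$, we obtain $\tilde Eh_\alpha\ge c$. □

## 7 Mixing of ancestries

We now show that selection cannot keep a large part of the population out of the ancestry of another large part. One foreign founder lowers the weight of a typical pedigree by at most a bounded factor, and there are $2^T$ places to put that founder.

**Theorem 4** *There are $T_1$ and $\delta_0>0$, independent of $K_4$, such that for regular $q$, large $n$, and every function $\varphi$ of a labelled founder,*
$$
[\bar\varphi]_{P_{T_1}}\le(1-\delta_0)\,[\varphi]_q .
$$

**Proof:** *Replacing one founder.* Let $Y'$ be obtained from $Y$ by replacing $y_1$ with an independent sample $y'$ from $q$. The vector $\Delta=m(Y')-m(Y)$ is supported on the descendants $\alpha_1,\dots,\alpha_T$ of the first founder. Write $\Delta_j$ for its coordinate at $\alpha_j$.

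Put $\lambda=2^{-j}$, and let $b$ be the mean of the other founders of $\alpha_j$. Let $g\in\mathcal W$ have parameters $\lambda,b$, and put $r=\lambda p+(1-\lambda)b$. Then
$$
\sqrt n\,\Delta_j=\lambda^2\big(g^\circ(y')-g^\circ(y_1)\big)+\lambda\big(A(y')-A(y_1)\big)+\lambda\big(\nabla W(r)-\nabla W(p)\big)\cdot(y'-y_1).
$$

Remove from $P_j$ the $j$ weights on the line $\alpha_1,\dots,\alpha_j$. This leaves a probability measure under which $y_1\sim q$ is independent of the other founders. Those founders have a bounded density with respect to independent samples from $q$. By (R2), (R3) and Lemma 4(a), under this measure $\|\Delta_j\|_k\le C2^{-j}$ for large $n$. Restoring the $j$ weights and applying Lemma 2 gives
$$
E_T|\Delta_j|\le Cs^{j/k}2^{-j}.
$$

Choose $\vartheta>1$ with $\vartheta^2s^{1/k}<\sqrt2$. We use Markov's inequality, Lemma 3 and Theorem 2(a). For any $C_2$, outside an event of $\tilde P\otimes q$-measure at most $C/C_2+o(1)$, we have for all $j$
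$$
|\Delta_j|\le C_2\vartheta^js^{j/k}2^{-j},\qquad|h_{\alpha_j}|\le C_2\vartheta^j2^{j/2}.
$$
The resulting series for $|h\cdot\Delta|$ and $|\Delta|^2$ converge. Put $\epsilon_0=(2D)^{-k}$. By (11), there is $c_0>0$, independent of $T$, such that
$$
\Lambda(m(Y'))\ge c_0\Lambda(m(Y))
$$
outside an event of $\tilde P\otimes q$-measure at most $\epsilon_0/8$.

*Counting the places.* Let $U$ be a set of labelled founders with probability at least $\frac14$. Let $\mathcal E$ be the event that no founder lies in $U$. Then
$$
c_0\Big(\frac{\tilde P(\mathcal E)}4-\frac{\epsilon_0}8\Big)\le E^0\big[\Lambda(m(Y'));\,Y\in\mathcal E,\ y'\in U\big]\le\tilde P(\text{only the first founder lies in }U)\le\frac2\ell .
$$
The last step uses the symmetry among the founders. Choose $T=T_1$ so that $\ell\ge32/(c_0\epsilon_0)$. Then $\tilde P(\mathcal E)\le3\epsilon_0/4$, and so $P_{T_1}(\mathcal E)\le\epsilon_0$ for large $n$.

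*Contraction.* Let $Z\in\mathcal D$, and let $Z_0\in\mathcal D'$ be the density of a random founder given by Lemma 2. Hölder's inequality gives $E_{T_1}[Z;\mathcal E]\le\frac12$. Thus $E[Z_0;U]\ge1/(2\ell)$ for every $U$ as above. In particular, the set $\{Z_0<1/(2\ell)\}$ has probability less than $\frac14$.

Any two such densities therefore satisfy $E\min(Z_0,Z_0')\ge1/(4\ell)$. We finish with Doeblin's argument. Let $Z_*$ be the normalized minimum, and put $\delta_0=\min(1/(4\ell),1-\kappa)$. Both $(Z_0-\delta_0Z_*)/(1-\delta_0)$ and $(Z_0'-\delta_0Z_*)/(1-\delta_0)$ belong to $\mathcal D$. Hence
$$
E_{T_1}[(Z-Z')\bar\varphi]=E[(Z_0-Z_0')\varphi]\le(1-\delta_0)[\varphi]_q .
$$
Maximizing over $Z,Z'$ proves the theorem. □

## 8 Linkage disequilibrium under selection

We first compare finite and infinite populations over a few generations. As test functions we take $u\cdot x$ with $|u|\le1$, and $g^\circ/\sqrt n$ with $g\in\mathcal W$ and any base point. Let $d(q,q')$ be the supremum, over test functions, of the $L^k$-Wasserstein distance between their laws under $q$ and $q'$.

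If $d(q,q')=o(1)$, the means of $q$ and $q'$ differ by $o(1)$. Moving the base point by $o(1)$ changes $g^\circ$ by $o(\sqrt n)$ uniformly. So each of (R1)–(R4) passes from $q$ to $q'$ with a change $o(1)$ in its constant.

Put $J=\lfloor\log_2\log\log n\rfloor$. Then $J\to\infty$, and $C^{2^{2J}}=n^{o(1)}$ for every constant $C$.

**Lemma 5** *Let $N\ge n^{k+2}$. With probability $1-o(1)$, the GA satisfies $d(q_{t+j},\mathcal G^jq_t)=o(1)$ uniformly for $t\le n$ and $j\le2J$. Likewise UMDA satisfies $d(q_{t+1},\mathcal S\pi_{p(t)})=o(1)$.*

The proof is given in Appendix 2. From now on we work on this event.

**Lemma 6** *Suppose that $q$ satisfies (R4) and $J\le j\le2J$, or that $q=\pi_p$ and $j\le2J$. Then $\mathcal G^jq$ is asymptotically in Robbins' proportions.*

**Proof:** On a pedigree of depth $j$ we have $\Psi\le n^{o(1)}$. Let $\varphi$ be 1-Lipschitz for the Hamming distance. Its variance under any product distribution is at most $n$.

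If $q=\pi_p$, then $x_o\sim\pi_p$ under $P^0$, and so $|E_j\varphi(x_o)-\pi_p(\varphi)|\le n^{1/2+o(1)}$.

In the other case, (R4) gives $E^0|(y_1-p)\cdot(y_2-p)|=O(\sqrt n)$. Expanding the square, we obtain
$$
E_j|\bar x_o-p|^2\le2^{-j}n+n^{1/2+o(1)}=o(n).
$$
Comparing $\varphi(x_o)$ first with $\pi_{\bar x_o}(\varphi)$ gives
$$
|E_j\varphi(x_o)-\pi_p(\varphi)|\le n^{1/2+o(1)}+\sqrt n\,E_j|\bar x_o-p|=o(n).
$$
In both cases Kantorovich duality gives a coupling with $\pi_p$ at expected distance $o(n)$. The means then differ by $o(n)$ in $\ell^1$, so $p$ may be replaced by the mean of $\mathcal G^jq$. □

Define $q_t^*=\mathcal G^Jq_{t-J}$ for $t\ge J$, and $q_t^*=\mathcal G^tq_0$ otherwise. For every fixed $j$, Lemma 5 gives
$$
d(q_{t+j},\mathcal G^jq_t^*)=o(1). \tag{12}
$$

**Theorem 5** *There are $K_1,\dots,K_4$, depending only on $L,\varepsilon,w$, such that for large $n$ the GA satisfies (R1)–(R4) at all times $t\le t^*$, on the event of Lemma 5.*

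**Proof:** Put $C_0=8D\sqrt k$ and $K_1=2C_0+1$. By (5) and Lemma 1, every product distribution has $[u\cdot x]\le C_0$ for unit $u$. It also satisfies (R2)–(R4) if $K_2,K_3,K_4$ are large enough.

Suppose the theorem fails along a sequence $n\to\infty$, and let $t\ge1$ be the first time of failure. By Lemma 6, (7) and (12), $\mathcal G^jq^*_{t'}$ is regular whenever $j$ is fixed and $t'+j<t$. We prove each bound at time $t$, with a fixed positive margin, for a distribution $\mathcal G^jq^*_{t-j}$. By (12) this is a contradiction. When a bounded depth depends on $n$, we pass to a subsequence on which it is constant.

*The bound (R2).* Let $q=q^*_{t-1}$ and $q'=\mathcal Gq$, with means $p$ and $p'$. Since $q'\le s\mathcal Rq$, (R4) and (5) give
$$
\sup_{|u|=1}\|u\cdot(x-p)\|_{L^k(q')}=O(1),\qquad|p'-p|=O(1). \tag{13}
$$
Moving the base point from $p$ to $p'$ changes $g^\circ$ by $(\nabla g(p')-\nabla g(p))\cdot(x-p')+g^\circ(p')$. By (13) this has $L^k(q')$ norm $O(1)$. Lemma 4(b) therefore gives (R2) for $q'$ with constant
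$$
s^{1/k}\big(K_2/2+LK_1+4\sqrt kL\big)+o(1).
$$
Since $s^{1/k}<2$, we can choose $K_2$ so that this is less than $K_2-1$.

*The bound (R3).* In this step $C$ depends on $K_1,K_2$ but not on $K_3,K_4$. The additive gain is $G=q'(A)=\operatorname{Cov}_{\mathcal Rq}(A,w_1(f))$. Conditioning on one parent, and using (5), we have
$$
\tfrac12q(|A|)\le\mathcal Rq(|A|)\le q(|A|)+C\sqrt n .
$$
Lemma 4(b) gives $\mathcal Rq(|W^\circ|)\le C\sqrt n$. Inserting $f=W(p)+A+W^\circ$ in (4), and using $w_1\le s$, we obtain
$$
\tfrac12c_w\,q(|A|)-C\sqrt n\le G\le s\,q(|A|)+C\sqrt n . \tag{14}
$$

The value of $A$ in an offspring is the mean of its parental values plus a term of $L^k(P_1)$ norm at most $C\sqrt n$. By Lemma 2,
$$
\Phi_{q'}(\pm A)\le\max_{Z\in\mathcal D'}q(\pm ZA)\mp G+C\sqrt n .
$$
For the lower sign we use (8). For the upper sign we average (8), with weight $\eta$, and the bound $q(ZA)\le\Phi_q(A)$, with weight $1-\eta$. Put $\kappa_1=1-\eta(1-\kappa)\in[\kappa,1)$. By (14),
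$$
\begin{aligned}
\Phi_{q'}(A)&\le\kappa_1\Phi_q(A)+(\eta C_1-c_w/2)\,q(|A|)+C\sqrt n,\\
\Phi_{q'}(-A)&\le\kappa\,\Phi_q(-A)+(C_1+s)\,q(|A|)+C\sqrt n .
\end{aligned}
$$
Add $\eta$ times the second line to the first. The terms in $q(|A|)$ cancel by the choice of $\eta$. By (13), replacing $\nabla W(p)$ with $\nabla W(p')$ costs only $O(1)$. Thus $q'$ satisfies (R3) with constant $\kappa_1K_3+C+o(1)$. Choose $K_3$ so that this is less than $K_3-1$.

*The bound (R4).* The numbers $T_1,\delta_0$ of Theorem 4 are now determined. Take a pedigree of depth $T=\min(t,T_1)$ over $q^*_{t-T}$. For unit $u$,
$$
[u\cdot x_o]\le[u\cdot\bar x_o]+[u\cdot(x_o-\bar x_o)]. \tag{15}
$$
If $T=T_1$, the first term is at most $(1-\delta_0)K_4+o(1)$. Otherwise the founders have law $q_0$, and (9) bounds it by $C_0$. By (5) and the bound on $\Psi$, the second term is at most $s^{2^{T_1}}C_0$. Since $T_1,\delta_0$ do not depend on $K_4$, we can choose $K_4$ so that the sum is less than $K_4-1$.

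*The bound (R1).* Choose an integer $i$ with $(1-\delta_0)^iK_4\le1$. Take a pedigree of depth $T=\min(t,iT_1)$ over $q^*_{t-T}$, whose mean we now call $p$.

If $T=iT_1$, apply Theorem 4 successively $i$ times, labelling founders by their pedigrees. The first term of (15) is then at most $1+o(1)$. Otherwise it is at most $C_0$ by (9). For $u$ orthogonal to $B(p)$, Theorem 2(c) bounds the second term by $C_0+o(1)$. The sum is at most $2C_0+o(1)=K_1-1+o(1)$. □

## 9 Proof of the response equation

**Proof of Theorem 1:** Consider first the GA. Part (c) follows from Theorem 5, using (R2) with $g=W$, (R4) and Lemma 1.

For (a), we write the change of gene frequencies as a sum of Mendelian deviations of ancestors. This is the decomposition used in the theory of long-term genetic contributions (Woolliams, Bijma and Villanueva, 1999).

Fix $T$, let $t+T\le t^*$, and take a pedigree of depth $T$ over $q_t^*$. Then $x_o-\bar x_o$ is the sum, over $j=1,\dots,T$, of the average Mendelian deviation at level $j$. The nodes of level at least $j-1$ form a pedigree over the regular distribution $\mathcal G^{j-1}q_t^*$. So Theorem 3 applies to each summand.

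By (13), the means of these distributions are within $O(T)$ of $p(t)$. The field $B$ is $2L$-Lipschitz, so in each summand we may use $B(p(t))$ with an error $o(1)$. By (9) and (R4), $|E_T\bar x_o-p(t)|\le K_4+o(1)$. Using (12), we obtain for large $n$
$$
\Big|p(t+T)-p(t)-\frac{\phi_t+\dots+\phi_{t+T-1}}{\sqrt n}\,B(p(t))\Big|\le K_4+1,\qquad\phi_j\in[c,C]. \tag{16}
$$
The error bound does not grow with $T$.

Use (16) for $t=0,T,2T,\dots$, and put $\phi_j=c$ in a final incomplete interval. Define $I_j=\phi_j\sqrt{V(p(j))/n}$. These numbers lie between positive constants because $\varepsilon n\le V(p(j))\le L^2n/4$ for $j<t^*$. Moreover $\theta_{j+1}-\theta_j=\phi_j/\sqrt n$.

Thus (16) is an Euler step for (2). Since $|B|\le L\sqrt n$, its discretization error is $O(T^2/\sqrt n)$. The errors $e_t=|p(t)-\gamma(\theta_t)|$ therefore satisfy
$$
e_{t+T}\le(1+CT/\sqrt n)\,e_t+K_4+2 .
$$
There are at most $H\sqrt n/T+1$ intervals, and within each both paths move by $O(T)$. Hence
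$$
\limsup_{n\to\infty}\ \max_{t\le t^*}\frac{e_t}{\sqrt n}\le\frac{(K_4+2)He^{CH}}T,
$$
uniformly over the instances and outcomes considered. Letting $T$ grow sufficiently slowly with $n$ proves (a).

Both $W$ and $V_A$ are $C\sqrt n$-Lipschitz. By (a) and (c),
$$
\bar f(t)-\bar f(0)=\int_0^{\theta_t}V_A(\gamma(\theta))\,d\theta+o(n)=\sum_{j<t}(\theta_{j+1}-\theta_j)V_A(p(j))+o(n).
$$
This is (b).

For UMDA, the last paragraph of Appendix 1 and Lemma 5 give
$$
p(t+1)-p(t)=I\,B(p(t))/\sqrt{V(p(t))}+o(1). \tag{17}
$$
The same Euler estimate, now with error $o(1)$ per generation, proves (a) with $I_j=I$. Part (c) follows from $\mathcal S\pi_p\le s\pi_p$, (7), (17) and Lemma 5. Part (b) follows as before. □

## 10 Uniform crossover compared with UMDA

Theorem 1 stops when the variance becomes small. The first corollary shows that it nevertheless covers any fixed arc of $\gamma$. In this section $f$, $w$ and $N$ are as in Theorem 1, and the assertions hold with probability tending to 1.

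**Corollary 1** *Fix $v,\Theta>0$ and suppose $V_A(p(0))\ge vn$. Then both the GA and UMDA traverse the arc $\gamma([0,\Theta])$, staying within $o(\sqrt n)$ of it, in a number of generations of order $\sqrt n$. At its end both have mean fitness $W(\gamma(\Theta))+o(n)$.*

**Proof:** Along $\gamma$,
$$
\frac{dV_A}{d\theta}=\sum_i(1-2\gamma_i)B_i\,(\partial_iW)^2+2B\cdot\nabla^2W\,B .
$$
Since $|B|^2\le V_A/4$, this gives
$$
|dV_A/d\theta|\le2LV_A. \tag{18}
$$
Take $\varepsilon=\frac12ve^{-2L(\Theta+1)}$. For $t\le t^*$ with $\theta_t\le\Theta+1$, Theorem 1(a) gives $V(p(t))\ge V_A(p(t))\ge2\varepsilon n-o(n)$. The increments of $\theta_t$ are of order $n^{-1/2}$, with constants independent of $H$. For large $H$, therefore, $\theta_t$ reaches $\Theta$ by time $t^*$. □

**Corollary 2** *Suppose $V(p(0))\ge vn$ for fixed $v>0$, but $V_A(p(0))=o(n)$. Then for every fixed $H$, both algorithms satisfy $\max_{t\le H\sqrt n}|\bar f(t)-\bar f(0)|=o(n)$.*

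**Proof:** By (18), $V_A(\gamma(\theta))=o(n)$ for bounded $\theta$, so $\gamma$ moves by $o(\sqrt n)$. Take $\varepsilon=v/2$. By Theorem 1(a) and (7), $V(p(t^*))\ge vn-o(n)$, so $t^*\ge H\sqrt n$. Now apply (a) and (c). □

**Example:** Divide the loci into blocks of fixed size $r\ge4$. A block with $j$ ones contributes $r$ if $j=r$, and $r-1-j$ otherwise. The optimum is the all-ones string. Starting from $p_i(0)=\frac12$, all coordinates of $\gamma$ equal the solution of
$$
z'=z(1-z)\big((r+1)z^{r-1}-1\big),
$$
which decreases to 0. By Corollary 1, the proportion of ones falls below any fixed positive level within $O(\sqrt n)$ generations. This holds for every fixed tournament size or truncation threshold, and even in an infinite population, which initially contains the optimum. The difficulty of mixing such blocks was modelled by Thierens and Goldberg (1993).

**Example:** Let $f$ count the pairs $(x_{2j-1},x_{2j})$ whose two genes are equal, and let $p_i(0)=\frac12$. Up to a constant, this is a sum of $n/2$ copies of the two-locus example of Mühlenbein (1997, Section 8). We have $V=n/8$ and $V_A=0$, while the regression heritability is $\frac12$. Using the regression heritability in (1) would predict a gain of order $n$ in $\sqrt n$ generations. By Corollary 2 the gain is $o(n)$. Heritability in the narrow sense gives the correct prediction.

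**Remark:** The restriction on the crossover cannot simply be dropped. In the second example, suppose each pair is inherited as a unit from a randomly chosen parent. The indicators of equality then evolve exactly like the GA on ONEMAX with $n/2$ loci. By Corollary 1, the mean fitness exceeds any fixed fraction less than 1 of the optimum within $O(\sqrt n)$ generations. UMDA remains at $n/4+o(n)$ during this time.

## 11 Conclusion

We have obtained a long-term response equation for uniform crossover with rank selection. It holds for smooth fitness functions and populations of at least polynomial size, over $O(\sqrt n)$ generations in which the variance is of order $n$. In this regime Mühlenbein's conjecture is correct. The genetic algorithm follows the path of UMDA, and gene interactions influence that path only through the average effects $\partial_iW$. A different fixed selection pressure or a larger population changes only the speed.

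Three questions remain open. The effective intensity $I_j$ is bounded here but not computed, and the Bulmer effect suggests that it differs from $I$. The population bound, which is $n^6$ for binary tournaments, comes from a uniform sampling estimate and is probably far from necessary. Finally, the theorem says nothing about the end of a run, when the variance is $o(n)$, so it does not decide whether the exact optimum is ever sampled.

## Appendix 1

Here we prove Theorem 2. The method is Stein's method for functions of independent variables (see Chatterjee, 2008; Nourdin, Peccati and Reinert, 2010), applied to characteristic functions. Implied constants in this appendix may depend on $T$ and on the Fourier variables.

Work under $P^0$. Let $E_i$ denote the average over all crossover coins at locus $i$. Put $d_{\beta i}=(x_\beta-\bar x_\beta)_i$ and $C_{\beta\nu i}=E_i[d_{\beta i}d_{\nu i}]$. The latter depends only on the founders' genes at locus $i$. Define
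$$
Q_{\beta\nu}=\frac1n\sum_iC_{\beta\nu i}\,a_i(x_\beta,\bar x_\beta)\,\partial_iW(x_\nu),\qquad Q'_\beta=\frac1{\sqrt n}\sum_iC_{\beta\alpha i}\,a_i(x_\beta,\bar x_\beta)\,u_i .
$$
These quantities are bounded. Changing the founders' genes and the coins at $j$ loci changes them by $O(\sqrt{j/n})$. This follows from the Cauchy–Schwarz inequality and the Lipschitz bounds on $a$ and $\nabla W$.

Suppose first that the founders come from $\pi_p$, so that the loci are independent. By the bounded differences inequality (McDiarmid, 1989), the number of loci that must be changed to reach a given set of probability at least $\frac12$ is $O(\sqrt n)$ in probability. Apply this to the sets where an entry of $Q$ or $Q'$ is at least, or at most, its median. Each entry is then within $o(1)$ of its mean in probability.

By (6), these means are
$$
E[F_\beta F_\nu]=\Gamma_{\beta\nu},\qquad E[F_\beta\xi]=\Gamma'_\beta:=\Gamma^{(1)}_{\alpha\beta}\,u\cdot B(p)/\sqrt n .
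$$
For general $q$, couple the founders with samples from $\pi_p$. Only $o(n)$ loci differ, in probability. Hence again $Q-\Gamma\to0$ and $Q'-\Gamma'\to0$ in probability.

Fix a vector $\zeta$ and a real number $\omega$. For $0\le r\le1$ put
$$
X=r\,\zeta\cdot F+\omega\xi,\qquad\chi(r)=E^0[e^{\mathrm iX}\mid Y].
$$
By (6), $\zeta\cdot F=\sum_iU_i$, where $U_i=n^{-1/2}\sum_\beta\zeta_\beta d_{\beta i}a_i(x_\beta,\bar x_\beta)$. We have $E_iU_i=0$ and $U_i=O(n^{-1/2})$. Also
$$
X-E_iX=\frac r{\sqrt n}\sum_\nu\zeta_\nu d_{\nu i}\,\partial_iW(x_\nu)+\omega u_id_{\alpha i}=O(n^{-1/2}+|u_i|).
$$
Taylor expansion gives
$$
\begin{aligned}
\chi'(r)&=\mathrm i\sum_iE^0\big[U_i(e^{\mathrm iX}-e^{\mathrm iE_iX})\mid Y\big]\\
&=-\sum_iE^0\big[E_i\big(U_i(X-E_iX)\big)\,e^{\mathrm iE_iX}\mid Y\big]+O(n^{-1/2})\\
&=-E^0\big[(r\,\zeta\cdot Q\zeta+\omega\,\zeta\cdot Q')\,e^{\mathrm iX}\mid Y\big]+O(n^{-1/2}).
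\end{aligned}
$$
Both errors are bounded by a multiple of $n^{-1/2}\sum_i(n^{-1/2}+|u_i|)^2$.

There are sets $\mathcal Y_n$ of founder values, with probability tending to 1, on which all entries of $Q-\Gamma$ and $Q'-\Gamma'$ have conditional $L^1$ norm $o(1)$. On these sets, solving the differential equation gives
$$
E^0[e^{\mathrm i(\zeta\cdot F+\omega\xi)}\mid Y]=E^0[e^{\mathrm i\omega\xi}\mid Y]\,\exp\big(-\tfrac12\zeta\cdot\Gamma\zeta-\omega\,\zeta\cdot\Gamma'\big)+o(1). \tag{19}
$$

Take any sequence $Y\in\mathcal Y_n$. By (5), all conditional moments of $(F,\xi)$ are bounded. Pass to a subsequence on which their conditional law, $\Gamma$ and $\Gamma'$ converge. In the limit, (19) holds exactly. Setting $\omega=0$ shows that $F$ is $N(0,\Gamma)$, which has a density by (10). Differentiating at $\omega=0$ shows that $E[\xi\mid F]=\Gamma'\cdot\Gamma^{-1}F$. If $\Gamma'=0$, then $\xi$ and $F$ are independent.

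The limit law of $F$ has a density. By Pólya's theorem, the integrals of $1$, $\xi$ and $|\xi|^k$ over $\{F\in O\}$ therefore converge uniformly over all translated orthants $O$. Each $w_j$ is monotone with values in $[0,s]$. Hence $\Psi$, as a function of $F$, is a mixture of orthant indicators with total weight at most $s^\ell$. Also, $\nabla\Lambda(m)$ is obtained by inserting the factor $\Gamma^{-1}\tilde F$ in the expectation defining $\Lambda(m)$.

It follows that, uniformly on $\mathcal Y_n$,
$$
E^0[\Psi\mid Y]=\Lambda(m)+o(1),\qquad E^0[\Psi\xi\mid Y]=\Gamma'\cdot\nabla\Lambda(m)+o(1).
$$
If $\Gamma'=0$, then in addition
$$
E^0[\Psi|\xi|^k\mid Y]=\Lambda(m)\,E^0[|\xi|^k\mid Y]+o(1).
$$
All these quantities are bounded, and $E^0[|\xi|^k\mid Y]\le(4\sqrt k)^k$ by (5). Integrating over $Y$ proves (a), (b) and (c). □

For UMDA, apply the same calculation to a single string $x\sim\pi_p$ with $V(p)\ge\varepsilon n$. There are no founders, $\bar x=p$, and $E_i$ averages over $x_i$. Now $\Gamma=V(p)/n$, $\Gamma'=u\cdot B(p)/\sqrt n$ and $\Psi=w_{\pi_p}(f(x))$. We obtain $E[\xi\Psi]=(\Gamma'/\Gamma)E[F\Psi]+o(1)$. The quantity $E[F\Psi]$ is the integral of $w$ against the quantile function of $F$. Since $F$ is asymptotically normal with bounded variance, it equals $I\sqrt\Gamma+o(1)$. Thus the mean of $\mathcal S\pi_p$ is $p+IB(p)/\sqrt{V(p)}+o(1)$.

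## Appendix 2

Here we prove Lemma 5. Only finite $N$ needs proof. We write $\|\cdot\|$ for the $\ell^1$ norm of a measure, and abbreviate $w_\rho(f)$ to $w_\rho$.

Let $\nu,\rho$ be distributions. The truncation weights $w^\tau_\nu$ and $w^\tau_\rho$ are nondecreasing functions of fitness. Each takes only the values 0 and $1/\tau$, except at one point at most. So one of them dominates the other everywhere. Since $\nu(w_\nu^\tau)=1$, equation (3) gives
$$
\nu(|w_\nu-w_\rho|)\le\int|\nu(w^\tau_\rho)-1|\,M(d\tau). \tag{20}
$$
In particular $\mathcal S$ is $2s$-Lipschitz. The map $\mathcal R$ is 2-Lipschitz on distributions.

*One sampling step.* Let $\nu_0$ be the empirical distribution of $N$ independent samples from $\rho_0$. For $j\le2J$ define
$$
\nu_{j+1}=\mathcal R\mathcal S\nu_j,\qquad\rho_{j+1}=\mathcal R\mathcal S\rho_j,\qquad\hat\nu_{j+1}=\mathcal R(w_{\rho_j}\hat\nu_j),\quad\hat\nu_0=\nu_0 .
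$$
Here $\mathcal R$ is extended quadratically to finite measures.

For $|\varphi|\le1$, the number $\hat\nu_j(\varphi)$ is the average of a kernel over all $2^j$-tuples of sample indices. The kernel is bounded by $s^{2^{j+1}}=n^{o(1)}$, and on distinct indices it has mean $\rho_j(\varphi)$. Counting repeated indices bounds the bias and the variance, and gives
$$
E|\hat\nu_j(\varphi)-\rho_j(\varphi)|\le n^{o(1)}N^{-1/2}. \tag{21}
$$

Put $e_j=\|\mathcal S\nu_j-w_{\rho_j}\hat\nu_j\|$. By (20) and the bilinearity of recombination,
$$
e_j\le2s\|\nu_j-\hat\nu_j\|+\int|\hat\nu_j(w^\tau_{\rho_j})-1|\,M(d\tau),\qquad\|\nu_{j+1}-\hat\nu_{j+1}\|\le(1+s^{2^{j+1}})\,e_j .
$$
By (3) and (21), the integral has expectation at most $n^{o(1)}N^{-1/2}$. The product of all the factors in this recursion is $n^{o(1)}$. Using (21) once more, we obtain
$$
E|\mathcal S\nu_j(\varphi)-\mathcal S\rho_j(\varphi)|\le n^{o(1)}N^{-1/2}. \tag{22}
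$$

*Uniformity over test functions.* With base point $r$, and $g\in\mathcal W$ with parameters $\lambda,b$,
$$
g^\circ(x)=\int_0^1(1-v)\,(x-r)\cdot\nabla^2W\big(\lambda(r+v(x-r))+(1-\lambda)b\big)(x-r)\,dv .
$$
By multilinearity, the third partial derivatives of $W$ are bounded by $2L$. Thus every test function is bounded by $C\sqrt n$, and depends on $O(n)$ bounded parameters with a Lipschitz constant polynomial in $n$. The test functions therefore have a $1/n$-net in the supremum norm of size $\exp(O(n\log n))$.

For a member $X$ of the net, let $\Delta_X$ be the $L^1$ distance between its distribution functions under $\mathcal S\nu_j$ and $\mathcal S\rho_j$. By (22), $E\Delta_X\le n^{1/2+o(1)}N^{-1/2}$. Changing one sample changes $\Delta_X$ by at most $n^{1/2+o(1)}/N$. The bounded differences inequality gives
$$
P\big(\Delta_X>n^{1.1}N^{-1/2}\big)\le\exp(-n^{1.2-o(1)}).
$$
This permits a union bound over the net.

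Under the quantile coupling, the $k$th power of the $L^k$ distance is at most $(C\sqrt n)^{k-1}\Delta_X$. For $N\ge n^{k+2}$ this is $O(n^{-0.4})$. Hence, for large $n$,
$$
d(\mathcal G^j\mathcal S\nu_0,\mathcal G^j\mathcal S\rho_0)=O(n^{-0.4/k})\qquad\text{for all }j\le2J,
$$
except with probability $e^{-n}$.

*Several steps.* Apply this conditionally on the past, with $\rho_0=\mathcal Rq_t$, for every $t\le2n$. Then
$$
d(q_{t+j},\mathcal G^jq_t)\le\sum_{i=1}^jd\big(\mathcal G^{j-i}q_{t+i},\mathcal G^{j-i+1}q_{t+i-1}\big)=O(Jn^{-0.4/k})=o(1).
$$
For UMDA take $\rho_0=\pi_{p(t)}$ and $j=0$. □
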